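# THE FREDHOLM ALTERNATIVE AND EXACT CODERIVATIVES FOR ELLIPTIC EQUILIBRIUM CONSTRAINTS WITH STRONGLY MONOTONE LAWS OF LINEAR GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized equations $0\in q(y)-\operatorname{div}\beta(\nabla y)$ in $H_0^1(\Omega;\mathbb R^m)$. The law $\beta$ is maximal monotone, strongly monotone, of linear growth, and possibly multivalued. The base $q$ is strictly differentiable with compact derivative. We prove an exact formula for the mixed coderivative of the inverse of the principal part: it is the union of the adjoints of all weak limits of suitably regularized and linearized solution operators. For Lipschitzian laws these limits are obtained by homogenization of the limiting Jacobians of $\beta$. We then prove a Fredholm alternative. Either one of the resulting *linear* adjoint equations has a nonzero solution, and the solution map is not Lipschitz-like, or the generalized equation is strongly regular. The results hold for systems in every space dimension and require no polyhedrality, cone reducibility, directional differentiability, or uniqueness of multipliers.

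**Key words.** equilibrium constraints, generalized equations, Fredholm qualification condition, strong regularity, second-order calculus, homogenization

*Mathematics Subject Classification:* 49J52, 49J53, 49K40, 35B27, 35J87

## 1 Introduction

This paper concerns equilibrium constraints of the form
$$0\in q(y)+Q(y),\qquad Q(y):=\{-\operatorname{div}\sigma\mid \sigma\in L^2(\Omega;E),\ \sigma\in\beta(\nabla y)\text{ a.e.}\}. \tag{1.1}$$
Here $\Omega\subset\mathbb R^d$ is bounded and open, $E:=\mathbb R^{m\times d}$, and $y\in V:=H_0^1(\Omega;\mathbb R^m)$. We fix a solution $\bar y$, put $\bar f:=-q(\bar y)$, and assume throughout:

**(H1)** The mapping $\beta:E\rightrightarrows E$ is maximal monotone, and there are $\alpha,c_0>0$ such that
$$(\sigma-\sigma')\cdot(\xi-\xi')\ge\alpha|\xi-\xi'|^2,\qquad |\sigma|\le c_0(1+|\xi|)$$
whenever $\sigma\in\beta(\xi)$ and $\sigma'\in\beta(\xi')$.

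**(H2)** The mapping $q:V\to V^*$ is strictly differentiable at $\bar y$, and $K:=\nabla q(\bar y)$ is compact.

If $\beta=\partial\psi$, then $Q$ is the subdifferential of the composite potential $\int_\Omega\psi(\nabla y)$. The choice $\psi(\xi)=\frac12|\xi|^2+|\xi|$ gives the variational inequality of Bingham flow in a pipe. Strongly monotone laws of the symmetric gradient, as in plasticity with hardening, are also covered: adding a small multiple of $(\operatorname{tr}\xi)I-\xi^\top$ gives strong monotonicity on $E$ and does not change $Q$. The sum $q+Q$ need not be monotone.

Mordukhovich [19] derived optimality conditions for problems with equilibrium constraints under the requirement that the adjoint generalized equation have only the zero solution. By analogy with integral equations, he named this requirement the *Fredholm qualification condition*. His results for composite potentials [19, Theorems 3.5 and 3.6] assume a finite-dimensional decision space. The underlying coderivative estimate otherwise needs sequential normal compactness of $Q$, which fails in (1.1) already for the Laplacian. Two questions arise. What replaces the second-order chain rule for (1.1)? And does triviality of the adjoint equation give local existence *and uniqueness*, as it does in Fredholm's theorem?

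In finite dimensions the qualification condition characterizes the Lipschitz-like (Aubin) property of the canonically perturbed solution map. This property implies Robinson's strong regularity [24] for variational inequalities over polyhedra, by Dontchev and Rockafellar [8], and over $C^2$-cone reducible sets, by Ma and Sun [16]. The implication fails for general convex sets [16]; see [22] for a criterion in the definable case. Checking only the limiting linearizations, as in [10], is a weaker test still: those of $y\mapsto|y|$ are invertible.

For elliptic problems, coderivative estimates for the obstacle problem were given in [13], and optimality conditions are often obtained by regularization [4, 12]. Convexification of limiting normals in Lebesgue spaces was found in [17]. The work closest to ours treats nonsmooth terms that act on $y$ itself. Harder and Wachsmuth [11] used homogenization to construct limiting normals for the obstacle problem. Weak limits of derivatives of solution maps were described in [6, 23] and related to penalization in [2].

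We answer both questions under (H1) and (H2). With $S:=Q^{-1}$, we introduce a compact family $\mathcal G$ of linear operators, namely the weak limits of solution operators of regularized and linearized problems, and prove that
$$D_M^*S(\bar f)(g)=\{G^*g\mid G\in\mathcal G\}.$$
No second-order qualification condition is imposed. We then show that strong regularity, the Lipschitz-like property, the mixed form of the Fredholm qualification condition, and invertibility of $I+KG$ for all $G\in\mathcal G$ are equivalent.

Two observations explain these results. First, every linearization is approximately realized at an exact equilibrium near $\bar y$. The construction borrows the idea of Alberti's Lusin theorem for gradients [1]. Second, there are coordinates on the graph of the law in which averaging of Jacobians is the classical lamination formula [21, 25]. In those coordinates the mean value theorem produces a laminate, and a laminate is again a limit of linearizations.

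Section 2 defines $\mathcal G$. Section 3 constructs the nearby equilibria, and Section 4 computes the coderivative. Section 5 contains the Fredholm alternative, a spectral test, and optimality conditions. Pointwise gradient constraints are excluded by (H1) and are not treated.

We write $\mathcal L:=L^2(\Omega;E)$ and norm $V$ by $\|y\|:=\|\nabla y\|_{\mathcal L}$, so that $\|\operatorname{div}\sigma\|_{V^*}\le\|\sigma\|$. The vectors $e_i$ form the standard basis of $\mathbb R^d$. Positive constants $c,C$ may change from line to line. They depend only on $\beta$, $\Omega$, $\bar y$, and the point $\xi_0$ fixed below.

## 2 Basic Constructions and Limiting Linearizations

For a Lipschitzian function $\varphi$ on a Hilbert space, $\partial_P\varphi$, $\widehat\partial\varphi$, and $\partial\varphi$ denote the proximal, Fréchet, and limiting subdifferentials. The last consists of the weak limits of subgradients of either of the first two kinds at strongly convergent points [7, 20]. In a separable space its graph is sequentially closed in the norm $\times$ weak topology, since bounded sets are weakly metrizable.

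The law $\beta$ is everywhere defined by (H1). Hence $Q$ is maximal monotone [5, Chapter 25], and $S=Q^{-1}:V^*\to V$ is everywhere defined and Lipschitzian with constant $1/\alpha$. The *mixed coderivative* $D_M^*S(\bar f)(g)$ consists of the weak limits of $p_k\in\widehat\partial\langle g_k,S\rangle(f_k)$ with $f_k\to\bar f$ and $g_k\to g$ in norm. The scalarization formula [20] reads
$$D_M^*S(\bar f)(g)=\partial\langle g,S\rangle(\bar f),\qquad g\in V^*. \tag{2.1}$$

Maximal monotone mappings on $E$ are differentiable almost everywhere in the interior of their domains [18]. Fix a differentiability point $\xi_0$ of $\beta$ and put $\sigma_0:=\beta(\xi_0)$, $A_0:=D\beta(\xi_0)$. Since $A_0$ is positive definite, for each $b\in E$ there is a unique matrix $\Gamma_ib$ of the form $v\otimes e_i$ such that
$$(A_0\Gamma_ib-b)e_i=0. \tag{2.2}$$
We have $\Gamma_ib\cdot b=A_0\Gamma_ib\cdot\Gamma_ib\ge c|be_i|^2$. Thus $\Gamma:=\Gamma_1+\dots+\Gamma_d$ is positive definite.

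The inverse law $\gamma:=\beta^{-1}$ is single-valued and Lipschitzian on $E$. For $0<\lambda\le1$ consider the Yosida-type regularization
$$\beta_\lambda:=(\gamma+\lambda\Gamma)^{-1}.$$
Differences of points $(\eta,\sigma)$ of its graph satisfy
$$\Delta\sigma\cdot\Delta\eta\ge\alpha|\Delta\gamma(\sigma)|^2+c\lambda|\Delta\sigma|^2\ge c\big(|\Delta\eta|^2+\lambda|\Delta\sigma|^2\big). \tag{2.3}$$
So $\beta_\lambda$ is Lipschitzian. The solution maps $S_\lambda$ of $-\operatorname{div}\beta_\lambda(\nabla y)=f$ are Lipschitzian uniformly in $\lambda$.

For a bounded, uniformly positive definite field $A$ of linear maps on $E$, put
$$L_A:=-\operatorname{div}(A\nabla\,\cdot\,),\qquad G_A:=L_A^{-1}:V^*\to V.$$
Unless stated otherwise, limits and closures of operators refer to the weak operator topology. Closed norm balls are compact and metrizable in this topology.

**Definition 2.1 (limiting linearizations).** *Let $0<\lambda\le\delta\le1$. A field $\sigma\in\mathcal L$ is $(\lambda,\delta)$-ADMISSIBLE if some $y\in V$ satisfies*
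$$\|y-\bar y\|+\|\operatorname{div}\sigma+\bar f\|<\delta,\qquad\|\gamma(\sigma)-\nabla y\|<\lambda^{3/4}. \tag{2.4}$$
*Let $\mathcal G_\delta$ consist of the operators $G_A$ with*
$$A(x)=\big(D\gamma(\sigma(x))+\lambda\Gamma\big)^{-1},$$
*where $0<\lambda\le\delta$, the field $\sigma$ is $(\lambda,\delta)$-admissible, and $\gamma$ is differentiable at $\sigma(x)$ for almost every $x$. The LIMITING LINEARIZATIONS are the members of*
$$\mathcal G:=\bigcap_{\delta>0}\operatorname{cl}\mathcal G_\delta.$$

The admissible fields form an open subset of $\mathcal L$, and the families $\mathcal G_\delta$ are uniformly bounded by (2.3).

**Lemma 2.2 (convergence of the regularization).** *One has $S_\lambda\to S$ uniformly on bounded sets. For every $\delta\in(0,1]$ there is $r_\delta\in(0,\delta)$ such that $\beta_\lambda(\nabla S_\lambda(f))$ is $(\lambda,\delta)$-admissible whenever $\lambda<r_\delta$ and $\|f-\bar f\|<r_\delta$.*

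**Proof.** Let $y=S(f)$, and choose $\sigma\in\beta(\nabla y)$ with $-\operatorname{div}\sigma=f$. Put $y_\lambda=S_\lambda(f)$ and $\sigma_\lambda=\beta_\lambda(\nabla y_\lambda)$. Then
$$0=\int(\sigma_\lambda-\sigma)\cdot\nabla(y_\lambda-y)\ge\alpha\|\gamma(\sigma_\lambda)-\nabla y\|^2+\lambda\int(\sigma_\lambda-\sigma)\cdot\Gamma\sigma_\lambda.$$
It follows that $\|\sigma_\lambda\|\le C\|\sigma\|$, and then that
$$\|y_\lambda-y\|\le C\sqrt\lambda\,\|\sigma\|,\qquad\|\gamma(\sigma_\lambda)-\nabla y_\lambda\|\le C\lambda\|\sigma\|.$$
Since $\|\sigma\|\le C(1+\|y\|)$, both assertions follow. $\triangle$

Fields with values in the differentiability set of $\gamma$ are dense in $\mathcal L$. Hence $\mathcal G$ is nonempty and compact. We also record a standard fact about layered fields.

**Lemma 2.3 (layered oscillations).** *Let $\phi:\mathbb R\to\mathbb R$ be bounded, measurable, and $1$-periodic with mean zero. Let $b\in\mathcal L$ and $k\to\infty$.*

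(i) *If $be_i=0$, then $\operatorname{div}(\phi(kx_i)b)\to0$ in $V^*$.*

(ii) *If $b=v\otimes e_i$, then there are $z_k\rightharpoonup0$ in $V$ with $\|\nabla z_k-\phi(kx_i)b\|\to0$.*

**Proof.** By density and a diagonal choice, we may take $b$ smooth with compact support. In (i) the divergence equals $\phi(kx_i)\operatorname{div}b$. It tends to zero weakly in $L^2$, hence strongly in $V^*$. In (ii) take $z_k=k^{-1}v\int_0^{kx_i}\phi$. $\triangle$

## 3 Realization of Linearizations at Nearby Equilibria

We shall prescribe the gradient of an equilibrium on most of $\Omega$. The remaining set needs care, because a multivalued law can make even a very small set rigid. We therefore fill it with gradients at which the law has bounded slope.

Call $\xi\in E$ *$M$-calm* if $\beta(\xi)$ is a singleton and
$$|\sigma'-\beta(\xi)|\le M|\xi'-\xi|\quad\text{for all }(\xi',\sigma')\in\operatorname{gph}\beta.$$

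**Lemma 3.1 (abundance of calm points).** *For every $\varepsilon\in(0,1]$ there is $M$ such that each ball $B(\xi_1,\varepsilon(1+|\xi_1|))$ in $E$ contains an $M$-calm point.*

**Proof.** Put $N:=md$ and $R:=1+|\xi_1|$. The resolvent $J=(I+\beta)^{-1}$ is nonexpansive, proper, and onto, and its fibers are convex. Consequently the preimage of a segment under $J$ is connected. Define a measure by
$$\mu(B):=\big|J^{-1}(B\cap B(\xi_1,3R))\big|.$$
Its mass is at most $CR^N$ by linear growth.

Let $|\xi-\xi_1|<\varepsilon R$, $\sigma\in\beta(\xi)$, $\sigma'\in\beta(\xi')$, and $|\xi'-\xi|\le r$, where $0<r\le R$. The connected set $J^{-1}([\xi,\xi'])$ contains $\xi+\sigma$ and $\xi'+\sigma'$. By monotonicity these points are at distance at least $|\sigma'-\sigma|$. Fubini's theorem shows that the $r$-neighborhood of this set has measure at least $cr^{N-1}|\sigma'-\sigma|$. Since $J$ maps that neighborhood into $B(\xi,2r)$, we obtain
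$$|\sigma'-\sigma|\le Cr\sup_{s>0}s^{-N}\mu(B(\xi,s)).$$
By the Hardy–Littlewood inequality, the supremum is at most $C\varepsilon^{-N}$ for some $\xi\in B(\xi_1,\varepsilon R)$. For this $\xi$, the value $\beta(\xi)$ is a singleton and the required estimate holds when $|\xi'-\xi|\le R$. For $|\xi'-\xi|>R$ the estimate follows from linear growth. $\triangle$

Given an open coordinate cube $U$ with center $x_U$ and a number $\theta\in(0,1)$, truncate each coordinate of $x-x_U$ at the levels $\pm(d/\theta)\operatorname{dist}(x,\mathbb R^d\setminus U)$. This gives a piecewise affine map $\zeta_{U,\theta}$ that vanishes outside $U$. For a concentric cube $U'$ it satisfies
$$\nabla\zeta_{U,\theta}=I\ \text{ on }U',\qquad|U\setminus U'|\le\theta|U|,\qquad|\nabla\zeta_{U,\theta}|\le c_d/\theta\ \text{ on }U, \tag{3.1}$$
where $c_d\ge1$ depends only on $d$. Fix the number $M$ given by Lemma 3.1 for $\varepsilon=1/(10c_d)$.

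**Lemma 3.2 (filling with calm gradients).** *Let $y\in V$, and let $R\subset\Omega$ be, up to a null set, a countable union of disjoint open sets on which $y$ is affine. Then there is $y'\in V$ such that $\nabla y'=\nabla y$ a.e. outside $R$, $\nabla y'$ is $M$-calm a.e. in $R$, and*
$$\int_R(1+|\nabla y'|)^2\le C\int_R(1+|\nabla y|)^2.$$

**Proof.** Cover almost all of $R_0:=R$ by disjoint cubes $U$ on which $y_0:=y$ has a constant gradient $\xi_U$. Choose an $M$-calm point $\xi_U'$ with $|\xi_U'-\xi_U|\le(1+|\xi_U|)/(10c_d)$, and put
$$y_1:=y_0+\sum_U(\xi_U'-\xi_U)\zeta_{U,1/2},\qquad R_1:=\bigcup_U(U\setminus U').$$
Then $\nabla y_1$ is $M$-calm on $R_0\setminus R_1$. Repeat the construction on $R_1$, and so on. At each step $|\nabla y_{n+1}-\nabla y_n|\le\frac15(1+|\nabla y_n|)$ on $R_n$, and the difference vanishes elsewhere. Therefore
$$\int_{R_{n+1}}(1+|\nabla y_{n+1}|)^2\le\frac{18}{25}\int_{R_n}(1+|\nabla y_n|)^2.$$
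Thus $y_n$ converges geometrically in $V$ and $|R_n|\to0$. The limit has the stated properties. $\triangle$

Call a pair $(a,b)$ *tangent at* $(\xi,\sigma)\in\operatorname{gph}\beta$ if there are $(a^t,b^t)\to(a,b)$ as $t\downarrow0$ with $\sigma+tb^t\in\beta(\xi+ta^t)$.

**Lemma 3.3 (correction of incompatible fields).** *Let $y,w_j\in V$ and $\xi,\sigma,a_j,b_j\in\mathcal L$, where $j$ runs over a finite set. Assume that a.e. $\sigma\in\beta(\xi)$ and $(a_j,b_j)$ is tangent at $(\xi,\sigma)$. Given a simple function $\theta:\Omega\to(0,1)$, put*
$$\rho^2:=\int\frac{|\xi-\nabla y|^2}{\theta}+\theta(1+|\xi|)^2,\qquad\rho_j^2:=\int\frac{|a_j-\nabla w_j|^2}{\theta}+\theta\big(|a_j|^2+|b_j|^2\big).$$
*Then for every $\varepsilon>0$ there is $f\in V^*$ such that $\|f+\operatorname{div}\sigma\|\le C\rho+\varepsilon$ and, for all $j$,*
$$\limsup_{t\downarrow0}\Big\|\frac{S(f-t\operatorname{div}b_j)-S(f)}t-w_j\Big\|\le C\rho_j+\varepsilon.$$

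**Proof.** Approximate $y$ and $w_j$ by piecewise affine functions with compact support. Approximate the tuple $(\xi,\sigma,(a_j,b_j)_j,\theta)$ in $L^2$ by a step function whose finitely many values are taken by that tuple at points where the assumptions hold. Since $S$ is Lipschitzian, the resulting errors are absorbed by $\varepsilon$. We may thus assume that almost all of $\Omega$ is covered by disjoint cubes $U$ on which all the fields, including $\nabla y$ and $\nabla w_j$, are constant, with finitely many values altogether.

Write $\zeta_U:=\zeta_{U,\theta}$ and $R:=\bigcup_U(U\setminus U')$. By (3.1), the function
$$y+\sum_U(\xi-\nabla y)\zeta_U$$
has gradient $\xi$ outside $R$, and the $L^2(R)$ norm of its gradient is at most $C\rho$. Lemma 3.2 turns it into a function $y'$ with $M$-calm gradient on $R$. Put $\sigma':=\sigma$ outside $R$ and $\sigma':=\beta(\nabla y')$ on $R$. Linear growth gives $\|\sigma'-\sigma\|\le C\rho$. Set $f:=-\operatorname{div}\sigma'$, so that $S(f)=y'$.

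Take $(a_j^t,b_j^t)$ from the definition of tangency. The convergence as $t\downarrow0$ is uniform, since only finitely many values occur. Put
$$w_j^t:=w_j+\sum_U(a_j^t-\nabla w_j)\zeta_U.$$
Then $\nabla w_j^t=a_j^t$ outside $R$, and (3.1) yields
$$\limsup_{t\downarrow0}\big(\|w_j^t-w_j\|+\|\nabla w_j^t\|_{L^2(R)}\big)+\|b_j\|_{L^2(R)}\le C\rho_j.$$
Choose a measurable selection $\sigma_j^t\in\beta(\nabla y'+t\nabla w_j^t)$ that equals $\sigma+tb_j^t$ outside $R$. On $R$, calmness gives $|\sigma_j^t-\sigma'|\le Mt|\nabla w_j^t|$. Hence
$$\limsup_{t\downarrow0}\big\|t^{-1}(\sigma_j^t-\sigma')-b_j\big\|\le C\rho_j.$$
It remains to use the identity $S(-\operatorname{div}\sigma_j^t)=y'+tw_j^t$ and the Lipschitz continuity of $S$. $\triangle$

The next result shows that the regularizing term $\lambda\Gamma$ can be produced by the original law itself. It is the effect of a fine grid of thin layers held in the state $(\xi_0,\sigma_0)$.

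**Proposition 3.4 (realization of linearizations).** *Let $G\in\mathcal G_\delta$, and let $g,h_1,\dots,h_n\in V^*$ have norm at most one. Then there is $f$ with $\|f-\bar f\|\le C\delta^{1/8}$ and*
$$\limsup_{t\downarrow0}\Big|\Big\langle g,\frac{S(f+th_j)-S(f)}t-Gh_j\Big\rangle\Big|\le C\delta^{1/8},\qquad j=1,\dots,n.$$
*The constant does not depend on $n$.*

**Proof.** Let $G=G_A$, with $\lambda,\sigma,y$ as in Definition 2.1. By (2.4) and (H1), $\|y\|+\|\sigma\|\le C$. Let $\chi$ be the $1$-periodic extension of the indicator function of $[0,\lambda)$. Put
$$\chi_i(x):=\chi(kx_i),\qquad Z_k:=\{\chi_1+\dots+\chi_d\ge1\}.$$
As $k\to\infty$, we have $\chi_i\to\lambda$ and $\chi_i\chi_l\to\lambda^2$ for $i\ne l$, weakly* in $L^\infty$. Define
$$(\xi^k,\sigma^k,\theta^k):=\begin{cases}(\gamma(\sigma),\sigma,\lambda^{5/4}/2)&\text{outside }Z_k,\\(\xi_0,\sigma_0,\lambda^{1/4}/2)&\text{on }Z_k.\end{cases}$$
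For these fields and $y$, the number $\rho$ of Lemma 3.3 satisfies
$$\limsup_k\rho^2\le C\big(\lambda^{-5/4}\lambda^{3/2}+\lambda^{-1/4}\lambda+\lambda^{1/4}\big)\le C\lambda^{1/4}. \tag{3.2}$$
Moreover, $\limsup_k\|\sigma^k-\sigma\|^2\le C\lambda$.

Fix $j$ and put $w:=Gh_j$, $b:=A\nabla w$, and $a:=D\gamma(\sigma)b$. Then $\nabla w=a+\lambda\Gamma b$ and $-\operatorname{div}b=h_j$. Testing with $w$ and using the infinitesimal form of (2.3), we get
$$\|a\|^2+\lambda\|b\|^2\le C. \tag{3.3}$$
Define
$$a^k:=a+\sum_i\chi_i\Gamma_ib,\qquad b^k:=\begin{cases}b&\text{outside }Z_k,\\A_0a^k&\text{on }Z_k.\end{cases}$$
The pair $(a^k,b^k)$ is tangent at $(\xi^k,\sigma^k)$ almost everywhere. Since $a^k=\nabla w+\sum_i(\chi_i-\lambda)\Gamma_ib$, Lemma 2.3(ii) gives $w^k\rightharpoonup w$ with $\|\nabla w^k-a^k\|\to0$. By (3.3), $\limsup_k\|a^k\|\le C$. The corresponding number $\rho_j$ therefore satisfies
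$$\limsup_k\rho_j^2\le C\big(\lambda^{1/4}+\lambda^{5/4}\|b\|^2\big)\le C\lambda^{1/4}. \tag{3.4}$$

To estimate $\operatorname{div}b^k$, put $\tau_i:=A_0\Gamma_ib-b$. Then $\tau_ie_i=0$ by (2.2), and
$$b^k=b+\sum_i(\chi_i-\lambda)\tau_i+\lambda\sum_i\tau_i+\mathbf 1_{Z_k}\Big(A_0a+\Big(\sum_i\chi_i-1\Big)b\Big).$$
The divergence of the second term tends to zero by Lemma 2.3(i). The factor $\mathbf 1_{Z_k}(\sum_i\chi_i-1)$ is nonzero only where two layers meet. Hence the squared norms of the last two terms have upper limit at most $C(\lambda\|a\|^2+\lambda^2\|b\|^2)\le C\lambda$. Consequently
$$\limsup_k\|\operatorname{div}b^k+h_j\|\le C\sqrt\lambda. \tag{3.5}$$

Apply Lemma 3.3 with one large $k$ to all $j$ simultaneously. The assertion follows from (3.2), (3.4), (3.5), and $\langle g,w^k\rangle\to\langle g,w\rangle$. $\triangle$

## 4 Exact Coderivative Formula via Lamination

We now show that secants and normals of the regularized problems are generated by the family $\operatorname{cl}\mathcal G_\delta$.

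Fix $\lambda$. Let $P\xi:=(\xi e_1)\otimes e_1$ be the projection onto the first column, and let $P':=I-P$. For pairs $(\eta,\sigma)\in E\times E$ introduce the coordinates
$$u=P\sigma+P'\eta,\qquad z=P\eta+P'\sigma. \tag{4.1}$$
This change is an orthogonal involution, and $u\cdot z=\eta\cdot\sigma$.

For fixed $P\sigma$, the mapping $P'\sigma\mapsto P'(\gamma+\lambda\Gamma)(\sigma)$ is Lipschitzian and strongly monotone, hence a bijection of $P'E$. So in the new coordinates $\operatorname{gph}\beta_\lambda$ is the graph $z=T(u)$ of a mapping defined on all of $E$. By (2.3), $T$ is Lipschitzian and strongly monotone. The correspondence $\pi:\sigma\mapsto u$ along the graph is bi-Lipschitzian.

In the same way, (4.1) transforms the graph of a positive definite linear map $B$ into the graph of a positive definite linear map $B^\sharp$, and $B^{\sharp\sharp}=B$. The mapping $T$ is differentiable at $\pi(\sigma)$ exactly when $\gamma$ is differentiable at $\sigma$. In that case
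$$DT(\pi(\sigma))^\sharp=(D\gamma(\sigma)+\lambda\Gamma)^{-1}.$$
Put
$$\mathcal C(u,r):=\overline{\operatorname{co}}\,\{DT(u')\mid |u'-u|<r,\ DT(u')\text{ exists}\}.$$
All $B$ in these sets satisfy $Bv\cdot v\ge c\lambda(|v|^2+|Bv|^2)$, because this inequality is convex in $B$. The maps $B^\sharp$ satisfy it as well.

**Lemma 4.1 (averages are laminates).** *Let $\sigma$ be $(\lambda,\delta)$-admissible, and let $u:=\pi(\sigma)$. There is $\varepsilon>0$ with the following property. If $r\in L^2(\Omega)$ is positive, $\|r\|<\varepsilon$, and $B(x)\in\mathcal C(u(x),r(x))$ is measurable, then $G_{B^\sharp}\in\operatorname{cl}\mathcal G_\delta$.*

**Proof.** Choose $\varepsilon$ so that $\pi^{-1}(u')$ is admissible whenever $\|u'-u\|<2\varepsilon$. Approximate $(u,r,B)$ in $L^2$ by a simple function $(u',r',B')$ with $\|u'-u\|<\varepsilon$ and $\|r'\|<\varepsilon$. We can arrange that on each of its level sets $B'$ is a finite convex combination
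$$B'=\sum_lt_l\,DT(u_l),\qquad|u_l-u'|<r'.$$
Solution operators are continuous under convergence in measure of uniformly bounded and uniformly positive definite coefficients. It thus suffices to treat $B'$.

On each level set, divide $[0,1)$ into intervals of lengths $t_l$. Put $u^k(x):=u_l$ when the fractional part of $kx_1$ lies in the $l$th interval. Then $\pi^{-1}(u^k)$ is admissible, and so $G_{A_k}\in\mathcal G_\delta$ for $A_k:=DT(u^k)^\sharp$.

Given $h\in V^*$, put
$$w:=G_{(B')^\sharp}h,\qquad\tau:=(B')^\sharp\nabla w,\qquad s_k:=(DT(u^k)-B')(P\tau+P'\nabla w).$$
By (4.1),
$$A_k(\nabla w+Ps_k)=\tau+P's_k.$$
The field $s_k$ is a finite sum of terms $\phi(kx_1)b(x)$ with $\phi$ of mean zero. Lemma 2.3 gives $\operatorname{div}P's_k\to0$, and it gives $z_k\rightharpoonup0$ with $\nabla z_k-Ps_k\to0$. Hence $L_{A_k}(w+z_k)\to h$ in norm, and therefore $G_{A_k}h\rightharpoonup w$. $\triangle$

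The multifunction $x\mapsto\mathcal C(u(x),r(x))$ is measurable and compact-valued. By Filippov's lemma [3, Theorem 8.2.10], the matrices $B(x)$ found pointwise in the next proof can be chosen measurably.

**Proposition 4.2 (secants and subgradients of the regularized problems).** *Let $\lambda<r_\delta$ and $\|f-\bar f\|<r_\delta$.*

(i) *For all $f_1,f_2$ in some neighborhood of $f$ there is $G\in\operatorname{cl}\mathcal G_\delta$ with*
$$S_\lambda(f_2)-S_\lambda(f_1)=G(f_2-f_1).$$

(ii) *For every $g\in V^*$,*
$$\partial\langle g,S_\lambda\rangle(f)\subset\mathcal P_\delta(g):=\{G^*g\mid G\in\operatorname{cl}\mathcal G_\delta\}.$$

**Proof.** Put $y:=S_\lambda(f)$. The field $\sigma:=\beta_\lambda(\nabla y)$ is admissible by Lemma 2.2.

To prove (i), let $y_i,\sigma_i$ correspond to $f_i$ in the same way, and put $u:=\pi(\sigma)$, $u_i:=\pi(\sigma_i)$. Let $r$ be the sum of $|u_1-u|+|u_2-u|$ and a small positive constant. The mean value theorem for Lipschitzian mappings gives
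$$T(u_2)-T(u_1)=B(u_2-u_1)\quad\text{with }B(x)\in\mathcal C(u(x),r(x)).$$
Equivalently, $\sigma_2-\sigma_1=B^\sharp\nabla(y_2-y_1)$. Thus $y_2-y_1=G_{B^\sharp}(f_2-f_1)$, and Lemma 4.1 applies when $f_1,f_2$ are close to $f$.

To prove (ii), observe that $\mathcal P_\delta(g)$ is weakly compact. It is therefore enough to consider $p\in\partial_P\langle g,S_\lambda\rangle(f)$. Define a globally Lipschitzian functional on $\mathcal L$ by
$$\mathcal I(\eta):=-\int\nabla p\cdot\beta_\lambda(\eta).$$
Since $S_\lambda^{-1}$ is Lipschitzian, the proximal inequality for $p$ gives $-g\in\partial_P(\mathcal I\circ\nabla)(y)$. By the fuzzy chain rule for proximal subgradients [7, Theorem 1.9.1], for every $\varepsilon>0$ there are $\eta,b\in\mathcal L$ with
$$\|\eta-\nabla y\|<\varepsilon,\qquad-b\in\partial_P\mathcal I(\eta),\qquad\|g+\operatorname{div}b\|<\varepsilon.$$
For small $\varepsilon$ the field $\beta_\lambda(\eta)$ is admissible.

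As $\mathcal I$ is Lipschitzian, the proximal inequality for $-b$ holds globally with some constant $\kappa$. Test it with $\eta+\mathbf 1_D\omega$, where $D$ is measurable and $\omega$ runs over a countable dense subset of $E$. For almost every $x$ we obtain
$$\nabla p\cdot\big(\beta_\lambda(\eta+\omega)-\beta_\lambda(\eta)\big)-b\cdot\omega\le\kappa|\omega|^2\quad\text{for all }\omega\in E.$$
Put $u:=\pi(\beta_\lambda(\eta))$, $\nu_1:=P\nabla p-P'b$, and $\nu_2:=P'\nabla p-Pb$. In the coordinates (4.1) the last inequality gives
$$\nu_1\cdot(u'-u)+\nu_2\cdot(T(u')-T(u))\le\kappa'|u'-u|^2\quad\text{for all }u'\in E.$$
Fermat's rule for Clarke's generalized gradient yields $\nu_1+B^\top\nu_2=0$ for some $B$ in the generalized Jacobian $\bigcap_{r>0}\mathcal C(u,r)$ of $T$ at $u$. Thus $(\nu_1,\nu_2)$ is orthogonal to the graph of $B$. In the original coordinates this says that $b=(B^\sharp)^\top\nabla p$, and so
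$$p=G_{B^\sharp}^*(-\operatorname{div}b).$$
By Lemma 4.1, $p$ lies within $C\varepsilon$ of $\mathcal P_\delta(g)$. Let $\varepsilon\downarrow0$. $\triangle$

We can now prove the first main result.

**Theorem 4.3 (exact coderivative formula).** *Under* (H1),
$$D_M^*S(\bar f)(g)=\{G^*g\mid G\in\mathcal G\}\quad\text{for every }g\in V^*.$$

**Proof.** We may assume that $\|g\|\le1$. Put $\varphi:=\langle g,S\rangle$ and recall (2.1).

To prove "$\subset$", fix $\delta$ and let $p\in\widehat\partial\varphi(f)$ with $\|f-\bar f\|<r_\delta$. Given $\varepsilon>0$, the point $f$ minimizes $\varphi-\langle\cdot,p\rangle$ up to $\varepsilon s$ on a ball of sufficiently small radius $s$ about $f$. For small $\lambda$, Lemma 2.2 shows that it minimizes $\langle g,S_\lambda\rangle-\langle\cdot,p\rangle$ on that ball up to $2\varepsilon s$. Ekeland's principle and the sum rule give $f'$ and $p'$ with
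$$\|f'-f\|\le s/2,\qquad p'\in\partial\langle g,S_\lambda\rangle(f'),\qquad\|p'-p\|\le4\varepsilon.$$
By Proposition 4.2(ii), $p'\in\mathcal P_\delta(g)$, and hence $p\in\mathcal P_\delta(g)$. Passing to weak limits, we get $\partial\varphi(\bar f)\subset\mathcal P_\delta(g)$ for every $\delta$. The sets $\operatorname{cl}\mathcal G_\delta$ are compact and nested, so the inclusion follows.

To prove "$\supset$", let $G\in\mathcal G$ and choose $G_n\in\mathcal G_{1/n}$ with $G_n\to G$. Take increasing finite-dimensional subspaces $H_n$ with dense union in $V^*$; this use of subspaces follows Ioffe [14]. Apply Proposition 3.4 to $G_n$ and a finite $1/n$-net of the unit sphere of $H_n$. Since $\varphi$ is Lipschitzian, we obtain $f_n\to\bar f$ and $\varepsilon_n\to0$ such that
$$\varphi(f_n+h)-\varphi(f_n)\ge\langle h,G_n^*g\rangle-\varepsilon_n\|h\|\quad\text{for all small }h\in H_n.$$
The limiting sum rule [20, Theorem 2.33], applied to this local minimum over $H_n$, gives $p_n\in\partial\varphi(f_n)$ with
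$$|\langle h,p_n-G_n^*g\rangle|\le\varepsilon_n\|h\|\quad\text{for all }h\in H_n.$$
The sequence $p_n$ is bounded, so $p_n\rightharpoonup G^*g$. Therefore $G^*g\in\partial\varphi(\bar f)$. $\triangle$

Thus the regularized linearizations of Definition 2.1 and the mixed coderivative produce exactly the same adjoint states.

For Lipschitzian laws, $\mathcal G$ is determined by the limiting Jacobians
$$\partial_B\beta(\xi):=\{\lim D\beta(\xi_k)\mid\xi_k\to\xi\}$$
along the reference solution. Recall from [21, 25] that every uniformly bounded and uniformly positive definite sequence of coefficients has a subsequence $A_k$ that *H-converges* to some coefficient $A$. In that case $G_{A_k}\to G_A$. Moreover, $A_k\nabla w_k\rightharpoonup A\nabla w$ whenever $w_k\rightharpoonup w$ and $\operatorname{div}(A_k\nabla w_k)$ converges in $H^{-1}_{\rm loc}$.

**Theorem 4.4 (homogenized chain rule for Lipschitzian laws).** *In addition to* (H1), *let $\beta$ be single-valued and Lipschitzian. Let $\mathcal A$ be the set of H-limits of measurable selections of $x\mapsto\partial_B\beta(\nabla\bar y(x))$. Then $\mathcal G=\{G_A\mid A\in\mathcal A\}$, and*
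$$D_M^*S(\bar f)(g)=\{p\in V\mid-\operatorname{div}(A^\top\nabla p)=g\ \text{ for some }A\in\mathcal A\}.$$

**Proof.** Let $A$ be such a selection. Approximating $(\nabla\bar y,A)$ by simple functions, we find fields $\xi_k$ with values at differentiability points of $\beta$ such that $\|\xi_k-\nabla\bar y\|<k^{-3/4}$ and $D\beta(\xi_k)\to A$ in measure. Use $\sigma=\beta(\xi_k)$, $y=\bar y$, and $\lambda=1/k$ in Definition 2.1. This shows that $G_A\in\mathcal G$. Since $\mathcal G$ is closed, the same holds for all $A\in\mathcal A$.

Conversely, let $G_{A_k}\in\mathcal G_{1/k}$ converge to $G$, and let $\sigma_k$ be the associated fields. Along a subsequence, $\gamma(\sigma_k)\to\nabla\bar y$ almost everywhere. Also $|A_k-D\beta(\gamma(\sigma_k))|\le C/k$. Hence there are measurable selections $A_k'$ of $\partial_B\beta(\nabla\bar y)$ with $A_k-A_k'\to0$ almost everywhere. Pass to H-limits $A$ and $A'$ of the two sequences.

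For $h\in L^\infty$, the interior Meyers estimate bounds $\nabla G_{A_k}h$ in $L^s_{\rm loc}$ for some $s>2$. Therefore $(A_k-A_k')\nabla G_{A_k}h\to0$ in $L^2_{\rm loc}$, which gives $A\nabla G_Ah=A'\nabla G_Ah$. The functions $G_Ah$ are dense in $V$, so $A=A'\in\mathcal A$ and $G=G_A$. The coderivative formula now follows from Theorem 4.3. $\triangle$

Homogenization cannot be replaced here by a pointwise chain rule, even one that uses Clarke's generalized Hessian.

**Example 4.5 (failure of the convexified pointwise rule).** Let $\Omega=(-1,1)$, $m=2$, $\bar y=0$, and $\beta=\nabla\psi$, where
$$2\psi(\xi)=|\xi|^2+(\xi_1)_+^2+(\xi_1+\xi_2)_+^2.$$
With $\nu=(1,1)$, the generalized Hessian at the origin is
$$\mathcal H=\{I+s\operatorname{diag}(1,0)+t\nu\nu^\top\mid s,t\in[0,1]\}.$$
In one dimension, the harmonic mean $A$ of the matrices with $s=t=0$ and $s=t=1$ belongs to $\mathcal A$. For $a=(0,1)$ one computes
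$$Aa=(2/11,\,14/11)\notin\mathcal Ha=\{a+t\nu\mid t\in[0,1]\}.$$
Put $p(x):=(1-|x|)a$ and $g:=-(Ap')'$. Then $p\in D_M^*S(0)(g)$.

Suppose that $g=-b'$ with $b(x)\in\mathcal Hp'(x)$. Then $b=Ap'+b_0$ with $b_0$ constant, so both $Aa+b_0$ and $Aa-b_0$ lie in $\mathcal Ha$. Convexity gives $Aa\in\mathcal Ha$, a contradiction.

## 5 The Fredholm Alternative and Its Consequences

Equation (1.1) is *strongly regular* at $\bar y$ if $(q+Q)^{-1}$ has a single-valued Lipschitzian localization around $(0,\bar y)$. A multifunction $F$ is *Lipschitz-like* around $(\bar v,\bar y)$ if there are $\ell\ge0$ and a neighborhood $W$ of $\bar y$ such that
$$F(v)\cap W\subset F(v')+\ell\|v-v'\|\,\mathbb B\quad\text{for all }v,v'\text{ near }\bar v,$$
where $\mathbb B$ is the closed unit ball.

By the theorems of Robinson and Lyusternik–Graves [9, Sections 5E and 5F], each of these two properties holds for $(q+Q)^{-1}$ around $(0,\bar y)$ if and only if it holds for $(K+Q)^{-1}$ around $(\bar v,\bar y)$, where $\bar v:=K\bar y+\bar f$.

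In terms of $S$, the Fredholm qualification condition [19, (3.16)] says that only $p=0$ satisfies $p\in D_N^*S(\bar f)(-K^*p)$, where $D_N^*$ is the normal coderivative. We use its *mixed form*, with $D_M^*$ in place of $D_N^*$. The original condition implies the mixed one, and the two coincide in finite dimensions.

**Theorem 5.1 (Fredholm alternative).** *Under* (H1) *and* (H2), *the following are equivalent:*

(a) *Equation (1.1) is strongly regular at $\bar y$.*

(b) *The mapping $(q+Q)^{-1}$ is Lipschitz-like around $(0,\bar y)$.*

(c) *The inclusion $p\in D_M^*S(\bar f)(-K^*p)$ has only the zero solution.*

(d) *For every $G\in\mathcal G$, the linear equation $p+G^*K^*p=0$ has only the zero solution.*

*If $\beta$ is Lipschitzian, then* (d) *says that $-\operatorname{div}(A^\top\nabla p)+K^*p=0$ has only the zero solution in $V$ for every $A\in\mathcal A$.*

**Proof.** The implication (a)$\Rightarrow$(b) is immediate. The equivalence (c)$\Leftrightarrow$(d) and the last assertion follow from Theorems 4.3 and 4.4.

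(b)$\Rightarrow$(c). Let $p$ solve the inclusion in (c). Choose $f_k\to\bar f$ and $p_k\rightharpoonup p$ with $p_k\in\widehat\partial\langle-K^*p,S\rangle(f_k)$. Put $y_k:=S(f_k)$ and $v_k:=f_k+Ky_k$, and take unit vectors $h_k$ with $\langle h_k,p_k\rangle=\|p_k\|$.

For large $k$ and small $t>0$, the Lipschitz-like property gives $y$ with $v_k+th_k\in Ky+Q(y)$ and $\|y-y_k\|\le\ell t$. Thus $y=S(f_k+th_k-K(y-y_k))$. The subgradient inequality yields
$$t\|p_k\|\le\langle K^*(p_k-p),y-y_k\rangle+o(t).$$
Hence $\|p_k\|\le\ell\|K^*(p_k-p)\|$. The right-hand side tends to zero because $K$ is compact, and so $p=0$.

(d)$\Rightarrow$(a). By the classical Fredholm alternative, $I+KG$ is injective for all $G\in\mathcal G$. We claim that there are $\delta,\kappa>0$ with
$$\|h\|\le\kappa\|h+KGh\|\quad\text{for all }h\in V^*,\ G\in\operatorname{cl}\mathcal G_\delta. \tag{5.1}$$
Otherwise there are unit vectors $h_k$ and operators $G_k\in\operatorname{cl}\mathcal G_{1/k}$ with $h_k+KG_kh_k\to0$. Along a subsequence, $G_k\to G\in\mathcal G$. Since $K$ is compact, we may also assume that $h_k\to h$ in norm. Then $\|h\|=1$ and $h+KGh=0$, which is impossible.

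Put $\Phi:=I+KS$ and $\Phi_\lambda:=I+KS_\lambda$ for $\lambda<r_\delta$. These are compact perturbations of the identity with a common Lipschitz constant $L$. By Proposition 4.2(i) and (5.1), each point of the open ball $B(\bar f,r_\delta)$ has a neighborhood on which
$$\|f_2-f_1\|\le\kappa\|\Phi_\lambda(f_2)-\Phi_\lambda(f_1)\|. \tag{5.2}$$
By Schauder's invariance of domain theorem, an injective continuous compact perturbation of the identity is open. So $\Phi_\lambda$ is a local homeomorphism on this ball, with $\kappa$-Lipschitzian local inverses.

The neighborhoods in (5.2) may shrink with $\lambda$. We remove this dependence by John's continuation argument [15]. Every segment of length less than $r_\delta/\kappa$ starting at $\Phi_\lambda(\bar f)$ has a unique lift starting at $\bar f$. Indeed, a partial lift is Lipschitzian and stays in a smaller closed ball, so it can be continued. The lifts define a continuous right inverse $\Psi$ of $\Phi_\lambda$ on $B(\Phi_\lambda(\bar f),r_\delta/\kappa)$. This inverse is locally, hence globally, $\kappa$-Lipschitzian on that ball.

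Put $r:=\min\{r_\delta,r_\delta/(\kappa L)\}$. The set of $f\in B(\bar f,r)$ with $\Psi(\Phi_\lambda(f))=f$ contains $\bar f$ and is relatively closed. It is open by local injectivity, so it is the whole ball. Therefore (5.2) holds for all $f_1,f_2\in B(\bar f,r)$.

The radius $r$ does not depend on $\lambda$. By Lemma 2.2, $\Phi$ satisfies (5.2) on $B(\bar f,r)$, and the image of this ball is open by Schauder's theorem. Finally, $v\in Ky+Q(y)$ holds exactly when $f:=v-Ky$ satisfies $y=S(f)$, in which case $\Phi(f)=v$. Thus $S\circ\Phi^{-1}$ is a single-valued Lipschitzian localization of $(K+Q)^{-1}$ around $(\bar v,\bar y)$. $\triangle$

Condition (d) involves no convex hull and no requirement that the linearizations have the same orientation. For potentials with ordered limiting Hessians it reduces to two linear eigenvalue problems. By the *index* of a symmetric operator we mean the largest dimension of a subspace on which it is negative definite.

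**Corollary 5.2 (spectral test).** *Assume* (H1) *and* (H2), *with $K$ symmetric and $\beta=\nabla\psi$ Lipschitzian. Suppose that $\partial_B\beta(\nabla\bar y)$ has measurable selections $A_\pm$ such that, almost everywhere,*
$$A_-(x)\le A\le A_+(x)\quad\text{for all }A\in\partial_B\beta(\nabla\bar y(x)).$$
*Then (1.1) is strongly regular at $\bar y$ if and only if $L_{A_-}+K$ and $L_{A_+}+K$ are invertible and have the same index.*

**Proof.** Suppose that both operators are invertible with index $n$. The inequalities $G_{A_+}\le G_A\le G_{A_-}$ pass to weak limits. Hence $L_{A_-}\le L_A\le L_{A_+}$ for all $A\in\mathcal A$. So $L_A+K$ is negative definite on a subspace of dimension $n$ and positive definite on a subspace of codimension $n$. Its kernel is therefore trivial, and Theorem 5.1 applies.

Conversely, assume strong regularity. Let $A_s:=A_+$ on $\{x_1<s\}$ and $A_s:=A_-$ elsewhere. Identify $V^*$ with $V$. Since $G_{A_s}$ is strongly continuous in $s$ and $K$ is compact, the operators $G_{A_s}^{1/2}KG_{A_s}^{1/2}$ are norm continuous in $s$. By Theorem 5.1, none of them has the eigenvalue $-1$. The number of eigenvalues below $-1$ is thus constant, and it equals the index of $L_{A_s}+K$. $\triangle$

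The ordering assumption holds, for example, when $\psi(\xi)=\frac12|\xi|^2+\frac\mu2(|\xi|-1)_+^2$ with $\mu>0$, whatever the size of the set $\{|\nabla\bar y|=1\}$.

We close with optimality conditions of the type of [19, Theorem 3.6], now for the infinite-dimensional decision space $V$. Let $F$ be a cost mapping with values in $\mathbb R^l$, and let $\Theta\subset\mathbb R^l$ be closed with $0\in\Theta$. Following [19], a feasible point $(\bar x,\bar y)$ is *locally $(F,\Theta)$-optimal* if there are $z_k\to0$ such that $F(x,y)-F(\bar x,\bar y)\notin\Theta-z_k$ for all $k$ and all feasible $(x,y)$ near $(\bar x,\bar y)$.

**Corollary 5.3 (necessary conditions under elliptic equilibrium constraints).** *Assume* (H1). *Let $U$ be a closed subset of an Asplund space $X$, and let $(\bar x,\bar y)$ be locally $(F,\Theta)$-optimal subject to*
$$x\in U,\qquad0\in q(x,y)+Q(y).$$
*Suppose that $F$ and $q$ are strictly differentiable at $(\bar x,\bar y)$, that $K:=\nabla_yq(\bar x,\bar y)$ is compact, and that condition* (d) *holds with $\bar f:=-q(\bar x,\bar y)$. Then there are $z^*\in N(0;\Theta)\setminus\{0\}$, $G\in\mathcal G$, and $p\in V$ such that*
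$$p=G^*(\nabla_yF^*z^*-K^*p),\qquad0\in\nabla_xF^*z^*-\nabla_xq^*p+N(\bar x;U).$$
*Here $N$ is the limiting normal cone, and the derivatives are taken at $(\bar x,\bar y)$.*

**Proof.** By Theorem 5.1 and Robinson's implicit function theorem [24], the constraint locally defines a Lipschitzian function $y(x)$. The multiplier rule [20, Theorem 5.59] for the reduced problem gives $z^*\in N(0;\Theta)\setminus\{0\}$ with
$$0\in\partial\langle z^*,F(\cdot,y(\cdot))\rangle(\bar x)+N(\bar x;U).$$
Let $\Sigma:=S\circ\Phi^{-1}$ be the localization constructed above. Then $y(x)=\Sigma(v(x))$, where $v(x):=Ky(x)-q(x,y(x))$ is strictly differentiable at $\bar x$ with derivative $-\nabla_xq$. Put $g:=\nabla_yF^*z^*$. The chain rule gives the second asserted condition with some $p\in\partial\langle g,\Sigma\rangle(\bar v)$.

Choose $v_k\to\bar v$ and $p_k\rightharpoonup p$ with $p_k\in\widehat\partial\langle g,\Sigma\rangle(v_k)$. Substituting $v=\Phi(f)$ in the subgradient inequality shows that
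$$p_k\in\widehat\partial\langle g-K^*p_k,S\rangle(\Phi^{-1}(v_k)).$$
Since $K^*p_k\to K^*p$ in norm, we get $p\in D_M^*S(\bar f)(g-K^*p)$. Theorem 4.3 supplies $G$. $\triangle$
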